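\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{{\mathbf R}}
\newcommand{\C}{{\mathbf C}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_N}

\begin{document}
\title{On the Capacity of Acyclic Block Relay Networks\\ with Many Small Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study relay networks with a block Gaussian matrix of propagation coefficients: a fixed number of clusters of $N$ antennas, linked without directed cycles by independent fast Rayleigh fading at a fixed signal-to-noise ratio (SNR). Every relay knows the codebooks and its own incoming coefficients, and a single destination knows all the coefficients. Assuming that each relay has $o(N)$ antennas, we determine the limit as $N\to\infty$ of the capacity region divided by $N$. The limit is given by an optimization that does not involve $N$, and noisy network coding with Gaussian quantization attains it. The main contribution is the converse. It places no restriction on how the relays process what they know, so partial decoding and lattice coding bring no first order gain. For a layered network with $D$ hops, the limiting capacity per antenna lies $\log D+o(1)$ nats below the cut-set bound as the SNR grows, and at a fixed SNR it decays like an explicit multiple of $1/D$.
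\end{abstract}

\section{Introduction}
\label{Section:Introduction}

\IEEEPARstart{S}{ince} the work of Telatar \cite{Te99}, random matrix theory has supplied formulas for the capacity per antenna of large point-to-point channels, including channels with a variance profile \cite{TuLoVe05,HaLoNa07}. Diaz and P\'erez-Abreu \cite{DiPe17} treated matrices made of $d\times d$ blocks of size $N$. They reduced the asymptotic capacity of block Gaussian channels, and of their sums and products, to an optimization over $d\times d$ matrices. One of their declared aims was a systematic theory of relay channels. Products of random matrices, as in \cite{Mu02,FaZaDeGe11,DiPe17}, describe relays that forward linear functions of what they receive. This leaves open what the same networks can carry when the relays may use any code.

That question is unsolved in general even for one Gaussian relay \cite{CoEl79}, and a recent preprint \cite{Un27} reports that the capacity of Gaussian networks is not computable. For general topologies the known results are approximations. Quantize-map-and-forward \cite{AvDiTs11} and noisy network coding \cite{LiKiElCh11} come within a gap of the cut-set bound that is proportional to the total number of antennas. For $D$ hops of fast Rayleigh fading with $N$ relays in each layer, Kolte et al. \cite{KoOzEl15} lowered the gap to $N\log D+N$. Niesen et al. \cite{NiNaWh13} made it independent of $D$, although of order $N^3$, by means of compute-and-forward \cite{NaGa11} and global channel state information (CSI). At a fixed SNR the capacity is itself of order $N$, so these bounds do not determine its leading term. The cut-set bound is asymptotically tight for some networks in which many relays serve a single antenna source \cite{GaVe05}, and it has been improved for a single relay \cite{WuBaOz19,ElGoNa22}.

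The closest exact results concern oblivious relays, which by assumption do not know the codebooks. Sanderovich et al. \cite{SaShStKr08,SaShSt09} introduced this model. Estella Aguerri et al. \cite{EsZaCaSh19} found its capacity region for one layer of relays with conditionally independent observations and digital links to the destination, and evaluated it for Gaussian inputs. Obliviousness rules out decoding at the relays from the start.

In the present paper the relays know the codebooks, they have receiver CSI, and all the links are wireless. We show that the capacity can nevertheless be found to first order if the network is acyclic and no relay controls a positive fraction of the antennas.

More precisely, consider $d$ clusters of $N$ antennas. Clusters $1,\ldots,K$ consist of sources and relays, while clusters $K+1,\ldots,d$ form the destination. At time $t$, cluster $j$ receives
\begin{equation}
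\label{eq:Model}
y_{j,t}=\sum_{i=1}^K H^{(j,i)}_t x_{i,t}+z_{j,t}.
\end{equation}
Here $z_{j,t}$ has $\CN(0,1)$ entries and the $N\times N$ block $H^{(j,i)}_t$ has $\CN(0,s_{ji}/N)$ entries. All these entries are independent, also across time. We assume that $s_{ji}=0$ unless $i<j$. Thus the network matrix $H_t$ is a strictly triangular block Gaussian matrix with independent blocks. Links may skip clusters, and broadcast and interference are both present. The factor $1/N$ keeps the received SNR fixed, as a total power constraint does in \cite{Te99,DiPe17}.

Our main result is that the normalized capacity region converges to a region described by two numbers for each transmitting cluster, a power and a quantization quality, together with time sharing. It is a counterpart for networks of the asymptotic capacity theorem of \cite{DiPe17}.

The argument of \cite{DiPe17} averages over the unitary symmetries of the channel. These symmetries are lost here, because what a relay sends may depend on its channel coefficients in any way. Instead, we remove the receivers in small batches, starting from the destination. Each batch is exchanged for a slight increase in the SNR of artificial Gaussian observations of the transmitters that it hears. When the turn of a relay comes, everything downstream of it has been replaced by such an observation. Its received signal is then conditionally almost Gaussian, even given its CSI, and the entropy power inequality compares the relay with a Gaussian quantizer.

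Several ideas in this argument come from elsewhere. The exchange is a form of the adaptive interpolation of Barbier and Macris \cite{BaMa19}. Studying one measurement at a time through a conditional central limit theorem is the method of Reeves and Pfister \cite{RePf19,Re17}. Obtaining regularity at a contact point comes from viscosity solutions, as used by Mourrat \cite{Mo21}. The entropy power step follows Oohama \cite{Oh98}, and the use of transportation inequalities is in the spirit of Polyanskiy and Wu \cite{PoWu16}. The difficulty is to make these tools work for arbitrary relay mappings, uniformly in a block length that may be far larger than $N$.

The rest of the paper is arranged as follows. Section \ref{Section:MainResults} states the main results, and Section \ref{Section:Applications} applies them to two families of networks. Appendix \ref{Appendix:Notation} lists the notation, Appendix \ref{Appendix:Proofs} contains the proofs, and Appendix \ref{Appendix:Tools} states the known theorems on which they rely.

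\section{Main results}
\label{Section:MainResults}

The statements in this section are proved in Appendix \ref{Appendix:Proofs}. The numbers $d$, $K$, $s_{ji}\geq0$ and $P_1,\ldots,P_K>0$ are fixed throughout, and logarithms are natural.

\subsection{Block relay networks}

\begin{definition}
\label{Def:Network}
An acyclic block relay network is the channel \eqref{eq:Model} together with a partition of the antennas of each cluster $i\leq K$ into terminals. A code of length $n$ has independent uniform messages $M_1,\ldots,M_K$ and obeys the following rules.
\begin{itemize}
\item[a)] The input at time $t$ of a terminal of cluster $i$ is a measurable function of $M_i$, of its own past outputs, and of its own rows of $H_1,\ldots,H_n$.
\item[b)] If this terminal has $k$ antennas, its expected energy over the block is at most $nkP_i$.
\item[c)] The destination estimates all the messages from the outputs of clusters $K+1,\ldots,d$ and from $H_1,\ldots,H_n$.
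\end{itemize}
The capacity region $\calC_N\subset\R_+^K$ is the closure of the set of rate vectors, in nats per channel use, that are achievable with vanishing average probability of error.
\end{definition}

A cluster of pure relays has rate zero. All the terminals of cluster $i$ know $M_i$, so a cluster of single antenna terminals without incoming links can act as one source with $N$ antennas. Thus the size of the terminals limits only the joint processing of received signals.

We now describe the limiting region. A cut is a set $\Omega\subset\{1,\ldots,K\}$, and $\Omega^c$ is its complement in $\{1,\ldots,d\}$. Put
\begin{equation*}
\kappa(\theta)=\theta-1-\log\theta,\qquad \rho(b)=-\log(1-b).
\end{equation*}
For $p\in\R_+^K$ and $b\in[0,1)^K$, extended by $b_j=1$ for $j>K$, let
\begin{equation}
\label{eq:Psi}
\Psi_\Omega(p,b)=\min_{\theta\in(0,1]^{\Omega^c}}\Bigg\{\sum_{j\in\Omega^c}\kappa(\theta_j)+\sum_{i\in\Omega}\log\Big(1+p_i\sum_{j\in\Omega^c}s_{ji}b_j\theta_j\Big)\Bigg\}.
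\end{equation}

\begin{definition}
A schedule is a random pair $(p,b)$ with finitely many values such that $\E p_i\leq P_i$ for all $i$. Its cut function is
\begin{equation*}
f(\Omega)=\E\Big[\Psi_\Omega(p,b)-\sum_{i\in\Omega}\rho(b_i)\Big].
\end{equation*}
The abstract capacity region $\calR$ is the closure of the set of $R\in\R_+^K$ for which some schedule satisfies
\begin{equation}
\label{eq:Region}
R(\Omega):=\sum_{i\in\Omega}R_i\leq f(\Omega)\quad\text{for every cut }\Omega.
\end{equation}
\end{definition}

The region $\calR$ is compact and does not depend on $N$. The next proposition explains the meaning of $\Psi_\Omega$. Its first part restates a known formula, and its second part is an instance of the known principle that relays whose descriptions cannot be delivered may be switched off \cite{WuXi13}.

\begin{proposition}
\label{Prop:Region}
\begin{itemize}
\item[a)] Let $T_N$ be the matrix with blocks $\sqrt{b_jp_i}\,H_1^{(j,i)}$, $j\in\Omega^c$, $i\in\Omega$. Then
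\begin{equation*}
\Psi_\Omega(p,b)=\lim_{N\to\infty}\frac1N\E\log\det({\rm I}+T_NT_N^*).
\end{equation*}
\item[b)] If a schedule satisfies \eqref{eq:Region} for all the cuts with $R(\Omega)>0$, then $R\in\calR$.
\end{itemize}
\end{proposition}

Thus $\Psi_\Omega$ is the asymptotic mutual information of a block Gaussian channel, the quantity that \cite{DiPe17} expresses through a matrix of free circular variables.

\subsection{Capacity of block relay networks}

Our first theorem is a converse for all codes allowed by Definition \ref{Def:Network}.

\begin{theorem}
\label{Thm:Converse}
There is a constant $C$, depending only on $d$, $(s_{ji})$ and $(P_i)$, with the following property. For every $\delta\in(0,1]$ there is an $N_0$ such that, for every acyclic block relay network with $N\geq N_0$ whose terminals have at most $\delta N$ antennas,
\begin{equation*}
NR\in\calC_N\quad\Longrightarrow\quad\big((R_i-C\delta^{1/40})^+\big)_{i=1}^K\in\calR.
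\end{equation*}
\end{theorem}

No attempt has been made to optimize the exponent. Together with the matching direct part, this gives the capacity theorem.

\begin{theorem}
\label{Thm:Capacity}
Consider a sequence of acyclic block relay networks whose largest terminal has $o(N)$ antennas. Then, in the Hausdorff distance,
\begin{equation*}
\lim_{N\to\infty}\frac1N\calC_N=\calR.
\end{equation*}
The limit is attained by noisy network coding with Gaussian codebooks and Gaussian quantizers, in which every transmitting antenna acts alone and ignores its CSI. In particular, if only cluster $1$ has a message, the capacity divided by $N$ converges to
\begin{equation}
\label{eq:SingleSource}
\sup_{\textnormal{schedules}}\ \min_{\Omega\ni1}f(\Omega).
\end{equation}
\end{theorem}

In these networks, therefore, receiver CSI at the relays, structured codebooks, and full cooperation within groups of $o(N)$ antennas are together worth $o(N)$ nats per channel use. The term $\rho(b_i)$ is the rate that the relays of cluster $i$ spend on describing their own noise. Theorem \ref{Thm:Converse} shows that no code avoids this expense.

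\section{Applications}
\label{Section:Applications}

In this section only cluster $1$ has a message and, except in the last subsection, all terminals have $o(N)$ antennas.

\subsection{Layered networks}

Let $K=D$, $d=D+1$, $P_i=P$ and $s_{i+1,i}=1$, with all other gains equal to zero. With single antenna terminals this is the fast fading network of \cite{KoOzEl15} at received SNR $P$, except that the relays now have receiver CSI. For a single hop, \eqref{eq:Psi} is the Marchenko--Pastur function
\begin{equation*}
\psi(x)=2\log z+\frac1z-1,\qquad x=z(z-1),\quad z\geq1,
\end{equation*}
and the cut-set bound divided by $N$ converges to $\psi(P)$ for every $D$ \cite{KoOzEl15}. For $r\geq0$ define
\begin{equation*}
\varphi(r)=\sup\{\E\psi(pb):\E p\leq P,\ \E\rho(b)\leq r\},
\end{equation*}
where $(p,b)$ is a finitely valued random element of $\R_+\times[0,1)$. Let $\chi=\max_{x>0}\psi(x)^2/x\approx0.406$.

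\begin{corollary}
\label{Cor:Layered}
Let $R^{(D)}$ be the limit as $N\to\infty$ of the capacity of the layered network divided by $N$. Then $R^{(1)}=\psi(P)$ and
\begin{equation}
\label{eq:Recursion}
R^{(D)}=\max_{r\geq0}\min\{\varphi(r),R^{(D-1)}-r\}.
\end{equation}
Moreover,
\begin{itemize}
\item[a)] for fixed $D$, $\psi(P)-R^{(D)}\to\log D$ as $P\to\infty$;
\item[b)] for fixed $P$, $DR^{(D)}\to\chi P$ as $D\to\infty$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
We may take $b_1=0$. The value $f(\Omega)$ is a sum over the maximal intervals $\{l,\ldots,m\}$ of $\Omega$, and such an interval contributes
\begin{equation*}
\E\psi(p_mb_{m+1})-\sum_{i=l}^m\E\rho(b_i)\geq f(\{1,\ldots,m\}).
\end{equation*}
Hence only the cuts $\{1,\ldots,m\}$ matter in \eqref{eq:SingleSource}. The laws of the pairs $(p_m,b_{m+1})$ can be chosen separately, and $r=\E\rho(b_2)$ gives \eqref{eq:Recursion}.

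The derivative of $y\mapsto\psi(y^2)$ is $2\sqrt{(z-1)/z^3}$, so this function is first convex and then concave. Let $x_*$ attain $\chi$. The least concave majorant $\hat\psi$ of the function equals $\sqrt\chi\,y$ for $y^2\leq x_*$ and $\psi(y^2)$ afterwards. By the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}
\label{eq:Envelope}
\psi\big(P(1-e^{-r})\big)\leq\varphi(r)\leq\hat\psi\Big(\sqrt{P(1-e^{-r})}\Big)\leq\sqrt{\chi Pr}.
\end{equation}
In particular, the concave nondecreasing function $\varphi$ is continuous, and $R^{(D)}=\varphi(r_D)=R^{(D-1)}-r_D$ for some $r_D>0$.

Since $\psi(x)=\log x-1+o(1)$, \eqref{eq:Envelope} gives $\varphi(r)-\psi(P)\to\log(1-e^{-r})$ as $P\to\infty$, for each $r>0$. The curves $\log(1-e^{-r})$ and $-\log(D-1)-r$ cross at height $-\log D$. Part a) follows by induction.

For b), let $(p,b)=(P/q,qx_*/P)$ with a small probability $q$, and $(p,b)=(0,0)$ otherwise. With \eqref{eq:Envelope}, this shows that $\varphi(r)\sim\sqrt{\chi Pr}$ as $r\to0$. The sum of the $r_D$ is finite, so $r_D\to0$ and
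\begin{equation*}
\frac1{R^{(D)}}-\frac1{R^{(D-1)}}=\frac{r_D}{\varphi(r_D)(\varphi(r_D)+r_D)}\to\frac1{\chi P}.
\end{equation*}
Summing over $D$ proves b).
\end{IEEEproof}

Part a) shows that the term $N\log D$ in the bound of \cite{KoOzEl15} is a loss of the network itself, with the right constant, and that receiver CSI does not remove it. Both limits are taken after $N\to\infty$.

\subsection{A cluster of relays beside a direct link}

Let $K=2$ and $d=3$, with arbitrary gains $s_{21}$, $s_{31}$ and $s_{32}$. This is the three node relay channel with its relay broken into many small terminals. By \eqref{eq:SingleSource}, its capacity per antenna converges to
\begin{equation*}
\sup_{\textnormal{schedules with }b_1=0}\min\Big\{\E\Psi_{\{1\}}(p,b),\ \E\Psi_{\{1,2\}}(p,b)-\E\rho(b_2)\Big\}.
\end{equation*}
This is the large system limit of the compress-and-forward rate of \cite{CoEl79}, with Gaussian inputs, Gaussian quantizers and time sharing. It is optimal whatever the gains, even when the source is much closer to the relays than to the destination.

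\subsection{Modelling features}

Some bound on the size of the terminals is necessary. If each layer of the layered network is one terminal with $N$ antennas, decoding at every hop achieves $\psi(P)$ per antenna in the limit, whereas $R^{(2)}=\psi(P)-r_2<\psi(P)$.

The converse remains valid if the relays or the destination have less CSI than in Definition \ref{Def:Network}. The direct part needs the CSI at the destination. Our proof does not cover directed cycles, links within a cluster, CSI about outgoing links, correlated blocks, or several destinations, and we make no claim in those cases.

\appendices

\section{Notation}
\label{Appendix:Notation}

\begin{itemize}
\item[--] $\|\cdot\|$: the Euclidean or Hilbert--Schmidt norm, with $\|A\|^2=\sum_t\|A_t\|^2$ for a sequence $A=(A_t)_{t=1}^n$;
\item[--] $\|\cdot\|_{\rm op}$: the operator norm;
\item[--] $Y^{t-1}$: the sequence $(Y_1,\ldots,Y_{t-1})$;
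\item[--] $x^+$ and $x^-$: the positive and negative parts of $x$;
\item[--] $\up{x}$: the least multiple of $1/N$ that is at least $x$;
\item[--] standard vector: a vector with independent $\CN(0,1)$ entries;
\item[--] fresh vector: a standard vector independent of everything introduced before it;
\item[--] $\Hd$ and $I$: discrete entropy and mutual information;
\item[--] $\h(\zeta|V)$: the conditional differential entropy of $\zeta\in\C^q$ minus $q\log(\pi e)$, so that it vanishes for a standard vector independent of $V$;
\item[--] $\D(\zeta|V)=\E\|\zeta\|^2-q-\h(\zeta|V)$: the mean relative entropy of the law of $\zeta$ given $V$ with respect to the standard law. It equals $I(\zeta;V)$ if $\zeta$ is standard.
\end{itemize}

\section{Proofs of the main results}
\label{Appendix:Proofs}

\begin{IEEEproof}[Proof of Proposition \ref{Prop:Region}]
a) Let $\sigma_{ji}=b_js_{ji}p_i$. The function minimized in \eqref{eq:Psi} is strictly convex and coercive in $(\log\theta_j)_j$. Its critical point solves the equations of Theorem \ref{Thm:Profile}, so it lies in $(0,1]^{\Omega^c}$. At this point $\sum_i\sigma_{ji}\theta_j\tilde\theta_i=1-\theta_j$, and the minimum equals the limit given by that theorem.

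b) Let $\Omega_0$ minimize $g=f-R$. If $g(\Omega_0)\geq0$ we are done. Otherwise $R(\Omega_0)=0$. Set $p_i=b_i=0$ on $\Omega_0$, and let $g_0$ be the function $f-R$ of the new schedule. The log-determinant in a) is subadditive in the set of transmitters and increasing in the set of receivers. So for $\Omega$ disjoint from $\Omega_0$ we have $g(\Omega\cup\Omega_0)\leq g_0(\Omega)+g(\Omega_0)$, whence $g_0(\Omega)\geq0$. For any other cut, $g_0(\Omega)=g_0(\Omega\setminus\Omega_0)$.
\end{IEEEproof}

\subsection{Conventions for the converse}

Fix $\delta$ and a code of length $n$, and put
\begin{equation*}
\epsilon=\delta^{1/4},\qquad\eta=\delta^{1/10}.
\end{equation*}
The letter $C$ denotes constants that depend only on $d$, $(s_{ji})$ and $(P_i)$. Achievable rates are at most $CN$, so we may assume that $\delta$ is small. A quantity is \emph{negligible} if its absolute value is at most $n\,o(N)$, where $o(N)$ may also depend on $\delta$, but not on $n$, the code, or the partition into terminals. We take $N$ so large that negligible terms are absorbed by terms of the form $C\delta^cnN$.

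Three elementary facts are used repeatedly. First, if $\xi$ is standard and independent of $(S,V,V')$, then
\begin{equation}
\label{eq:Energy}
I(V';S+\xi|V)\leq\h(S+\xi|V)\leq\E\|S\|^2.
\end{equation}
Second, further conditioning on $T$ changes conditional entropies and mutual informations among functions of $V$ by at most $I(T;V)$. Third, if $x_t\geq0$ and $\sum_t\E x_t\leq Cn$, then the sequence $(\up{x_t})_t$ has entropy at most $Cn\log N$. We call a discrete random variable a \emph{label} if it consists of at most $C/\delta$ such sequences. The entropy of a label is negligible, even after multiplication by $\sqrt N$.

\subsection{Two lemmas on almost Gaussian vectors}

Conditioning on a label disturbs the law of the noise. The first lemma controls this effect.

\begin{lemma}
\label{Lem:Noise}
Let $\zeta\in\C^q$ and $\Delta=\D(\zeta|V)<\infty$.
\begin{itemize}
\item[a)] On an extension of the probability space there is a standard $\zeta^\circ$, independent of $V$, with $\E\|\zeta-\zeta^\circ\|^2\leq\Delta$.
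\item[b)] If $\zeta=(\zeta_t)_{t=1}^n$ with $\zeta_t\in\C^k$, then both $\sum_t\E\big|\|\zeta_t\|^2-k\big|$ and $|\h(\zeta|V)|$ are at most $n\sqrt k+2\sqrt{nk\Delta}+2\Delta$.
\item[c)] If $V=(S,V_0)$ with $S\in\C^q$ square integrable, then
\begin{equation*}
I(S;S+\zeta^\circ|V_0)\leq I(S;S+\zeta|V_0)+2\sqrt{q\Delta}.
\end{equation*}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part a) is Talagrand's inequality, applied for each value of $V$. Part b) follows from a), the Cauchy--Schwarz inequality, and the fact that $\|\zeta_t^\circ\|^2$ has mean and variance $k$.

For c), let $U=\zeta^\circ-\zeta+\sqrt\tau\xi$ with $\xi$ fresh. By data processing and \eqref{eq:Energy},
\begin{equation*}
I(S;S+\zeta^\circ+\sqrt\tau\xi|V_0)\leq I(S;S+\zeta,U|V_0)\leq I(S;S+\zeta|V_0)+\Delta/\tau.
\end{equation*}
Adding independent noise does not decrease entropy, so the left side is at least $I(S;S+\zeta^\circ|V_0)-q\log(1+\tau)$. Now optimize $q\tau+\Delta/\tau$.
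\end{IEEEproof}

We say that a random vector $A$ is \emph{hidden from} $G$ if $\E\|A\|^2\leq CnN$ and, for every random variable $U$ on any extension of the probability space,
\begin{equation}
\label{eq:Hidden}
\E\big\|\E[A|G,U]\big\|^2\leq C\epsilon nN+C\epsilon^{-3}I(A;U|G).
\end{equation}
Only the law of $(A,G,U)$ matters here. So it suffices to check \eqref{eq:Hidden} when $U$ is conditionally independent of everything else given $(A,G)$. It follows that the property survives multiplication of $A$ by a constant matrix of operator norm at most $C$. By the chain rule, it also survives the replacement of $G$ by $(G,T)$ when $I(A;T|G)$ is negligible.

The second lemma says that a small Gaussian projection of a hidden vector is almost Gaussian, even to an observer who knows the projection.

\begin{lemma}
\label{Lem:CLT}
Let $\delta N\leq k\leq3\delta N$ and $\varsigma\in[\eta,1]$. Let $A=(A_t)_{t=1}^n$ be hidden from $G$, and suppose that each $a_t=\up{\|A_t\|^2/N}$ is a function of $G$. Let $g_t$ be matrices with $k$ rows and let $Z_t\in\C^k$. Suppose that $(\sqrt Ng,Z)$ is standard and that $I(g,Z;A,G)$ is negligible. Then $Y_t=g_tA_t+\sqrt\varsigma Z_t$ satisfies
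\begin{equation*}
\D\big((Y_t/\sqrt{\varsigma+a_t})_t\,\big|\,g,G\big)\leq C\eta nk.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\Delta>0$ be a negligible upper bound for $I(g,Z;A,G)$. By data processing, the vector $(Y_t/\sqrt{\varsigma+\|A_t\|^2/N})_t$ has $\D(\cdot|A,G)\leq\Delta$. Lemma \ref{Lem:Noise} b) shows that $\sum_t\E[\|Y_t\|^2/(\varsigma+a_t)]$ exceeds $nk$ by at most a negligible amount. It remains to prove
\begin{equation}
\label{eq:CLTGoal}
\h(Y|g,G)\geq k\sum_t\E\log(\varsigma+a_t)-C\eta nk.
\end{equation}

\emph{Step 1: reduction to independence.} Let $(\sqrt Ng^\circ,Z^\circ)$ be the coupling of Lemma \ref{Lem:Noise} a), independent of $(A,G)$, and let $(\sqrt Ng',Z')$ be fresh. With $\tau=(\Delta/nN)^{1/3}$, put
\begin{equation*}
\bar g=\sqrt{1-\tau^2}g^\circ+\tau g',\qquad\bar Z=\sqrt{1-\tau}Z^\circ+\sqrt\tau Z',\qquad\bar Y_t=\bar g_tA_t+\sqrt\varsigma\bar Z_t.
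\end{equation*}
Then $(\sqrt N\bar g,\bar Z)$ is standard and independent of $(A,G)$. Applying \eqref{eq:Energy} to $\sqrt N(\bar g-\sqrt{1-\tau^2}g)/\tau$ gives $I(A;\bar g|g,Y,G)\leq\Delta/\tau^2$, which is negligible.

Next, $\bar Y-Y=S+\sqrt{\varsigma\tau}Z'$, where $S_t=(\bar g_t-g_t)A_t+\sqrt\varsigma(\sqrt{1-\tau}Z_t^\circ-Z_t)$. Let $\Delta_t$ be the conditional mean given $G$ of the squared coupling error at time $t$. Then $\sum_t\E\Delta_t\leq\Delta$ and $\E[\|S_t\|^2|G]\leq C(1+a_t)(k\tau^2+\Delta_t)$. The Gaussian maximum entropy bound, the inequality $\log(1+x)\leq\sqrt x$ and the Cauchy--Schwarz inequality give
\begin{equation*}
I(A;\bar Y|\bar g,g,Y,G)\leq k\sum_t\E\log\Big(1+\frac{\E[\|S_t\|^2|G]}{k\varsigma\tau}\Big)\leq Cnk\sqrt{\frac{\tau^2+\Delta/nk}{\varsigma\tau}},
\end{equation*}
which is also negligible. Thus $I(A;g,Y|G)\geq I(A;\bar g,\bar Y|G)$ up to a negligible term. Moreover,
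\begin{equation*}
\h(Y|g,G)\geq I(A;g,Y|G)+nk\log\varsigma-2\Delta,\qquad\h(\bar Y|\bar g,G)=I(A;\bar g,\bar Y|G)+nk\log\varsigma.
\end{equation*}
So it suffices to prove \eqref{eq:CLTGoal} when $(g,Z)$ is independent of $(A,G)$.

\emph{Step 2: the independent case.} Now
\begin{equation*}
\h(Y|G)\geq\h(Y|A,G)=k\sum_t\E\log(\varsigma+\|A_t\|^2/N),
\end{equation*}
and we need $I(g;Y|G)\leq C\eta nk$. Write $\calH=(g,Y,G)$. Given $G$, the vector $A$ is bounded, so $p(Y|g,G)$ is a smooth positive function of $g$, bounded together with its gradient. The derivative of its logarithm with respect to the complex conjugate of $g_t$ is $\varsigma^{-1/2}\E[Z_tA_t^*|\calH]$. The logarithmic Sobolev inequality for the law of $\sqrt Ng$ given $(Y,G)$ yields
\begin{equation*}
I(g;Y|G)\leq\frac1{N\varsigma}\sum_t\E\big\|\E[Z_tA_t^*|\calH]\big\|^2.
\end{equation*}
Split $Z_t$ according to whether $\|Z_t\|^2\leq2k$. Use the Cauchy--Schwarz inequality on each row for the first part, and $\E[\|Z_t\|^2;\|Z_t\|^2>2k]\leq2$ for the second. We obtain
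\begin{equation}
\label{eq:LSIBound}
I(g;Y|G)\leq\frac{4k}{N\varsigma}\sum_t\E\big\|\E[A_tA_t^*|\calH]\big\|_{\rm op}+\frac{Cn}\varsigma.
\end{equation}

Let $\sigma_t^2$ be the largest eigenvalue of the covariance of $A_t$ given $\calH$, with unit eigenvector $e_t$. With $\xi$ fresh, let $U_t=e_t^*(A_t-\E[A_t|\calH])/\sigma_t+\xi_t$, or $U_t=\xi_t$ if $\sigma_t=0$. Linear estimation from $U_t$ lowers the mean square error of $A_t$ by $\sigma_t^2/2$. Hence
\begin{equation*}
\sum_t\E\big\|\E[A_tA_t^*|\calH]\big\|_{\rm op}\leq\sum_t\E\big[\|\E[A_t|\calH]\|^2+\sigma_t^2\big]\leq2\E\big\|\E[A|\calH,U]\big\|^2.
\end{equation*}
Since $I(A;g,Y,U|G)\leq nk\log(1+C/\eta)+n$, the right side is at most $C\epsilon\log(1/\delta)nN$ by \eqref{eq:Hidden}. As $\epsilon\log(1/\delta)\leq C\eta^2$, \eqref{eq:LSIBound} gives the result.
\end{IEEEproof}

\subsection{Batches and potentials}

Merge the terminals of each transmitting cluster into batches of between $\delta N$ and $3\delta N$ antennas. Divide the clusters of the destination into batches of such sizes too. Number the batches $a=1,\ldots,L$ in the order of their clusters, so that $L\leq d/\delta$. Batch $a$ has $k_a$ antennas. Its input, output, noise and rows of the network matrix over the whole block are denoted by $X_a$, $Y_a$, $Z_a$ and $H_a$; from now on, the first subscript of $H$ is a batch.

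When batch $a$ of cluster $j$ is under discussion, we write $k=k_a$, and $X$ denotes the inputs of all the transmitting batches before $a$. Let $\Sigma$ be the diagonal matrix that multiplies the antennas of cluster $i$ by $\sqrt{s_{ji}}$. We may write
\begin{equation*}
Y_{a,t}=H_{a,t}X_t+Z_{a,t},\qquad H_{a,t}=g_t\Sigma,
\end{equation*}
where $(\sqrt Ng,Z_a)$ is standard. By acyclicity, this pair is independent of the messages and of all the variables of earlier batches. If $j\leq K$, then $X_a$ is a function of $(M_j,H_a,Y_a)$. Let $\Xi$ collect all the messages, fading variables and noises of the network.

Let $\calK$ be a collection of messages and $\Gamma$ a label. A \emph{profile} is an array $\gamma=(\gamma_{i,t})$, $i\leq K$, of functions of $\Gamma$ with $0\leq\gamma_{i,t}\leq C$. For batch $a$ of cluster $j$, define
\begin{equation*}
W_{a,t}=\begin{cases}\sqrt{\gamma_{j,t}}X_{a,t}+\zeta_{a,t}&\text{if }j\leq K,\\ Y_{a,t}&\text{if }j>K,\end{cases}
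\end{equation*}
where $\zeta$ is standard and independent of $(\Xi,\Gamma)$. The \emph{potential} and the \emph{observer} of batch $a$ are
\begin{equation*}
F_a(\calK,\Gamma,\gamma)=\h(W_{\leq a}|\calK,\Gamma,H_{\leq a}),\qquad G=(\calK,\Gamma,H_{<a},W_{<a}),
\end{equation*}
with $F_0=0$. Since $I(H_a,Z_a;X,G)\leq\Hd(\Gamma)$, the chain rule and the power constraint give
\begin{gather}
\label{eq:Chain}
0\leq F_{a-1}(\calK,\Gamma,\gamma)+\h(W_a|G,H_a)-F_a(\calK,\Gamma,\gamma)\leq\Hd(\Gamma),\\
\label{eq:Small}
-\Hd(\Gamma)\leq\h(W_a|G,H_a)\leq C\delta nN.
\end{gather}

Raising the profile by $\omega$ amounts to adding an observation $O=\sqrt\omega X+\xi$ with $\xi$ fresh, where $\omega$ acts diagonally. The resulting increase of $F_{a-1}$ is $I(X;O|G)$. By the I-MMSE formula,
\begin{equation}
\label{eq:Increment}
\E\big\|\sqrt\omega(X-\E[X|G,O])\big\|^2\leq F_{a-1}(\calK,\Gamma,\gamma+\omega)-F_{a-1}(\calK,\Gamma,\gamma)\leq\E\big\|\sqrt\omega(X-\E[X|G])\big\|^2.
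\end{equation}

For a long code the estimation error can drop abruptly, and then the two bounds in \eqref{eq:Increment} are far apart. We avoid such thresholds by shifting the profile by a constant $\lambda$, chosen by minimization against the penalty
\begin{equation*}
\Pi_{\lambda_0}(\lambda)=nN(\lambda-\lambda_0)^2/\epsilon^2.
\end{equation*}

\begin{lemma}
\label{Lem:Contact}
Let $\lambda_0\in\{\epsilon,2\epsilon\}$ and $F(\lambda)=F_{a-1}(\calK,\Gamma,\gamma+\lambda)$. Suppose that $|\hat F-F|\leq C\delta nN$ on $[0,1]$ and that $\lambda$ minimizes $\hat F+\Pi_{\lambda_0}$ there. Then $|\lambda-\lambda_0|\leq C\epsilon^2$. If $G$ is the observer of batch $a$ for the profile $\gamma+\lambda$, then $X-\E[X|G]$ is hidden from $G$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Increment}, $F$ is Lipschitz with constant $CnN$. Comparing $\lambda$ with $\lambda_0$, and recalling that $\delta=\epsilon^4$, gives the first claim. Put $\sigma=\epsilon^3$. Comparing $\lambda$ with $\lambda\pm\sigma\in[0,1]$ gives
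\begin{equation*}
2F(\lambda)-F(\lambda-\sigma)-F(\lambda+\sigma)\leq2nN\sigma^2/\epsilon^2+C\delta nN\leq C\delta nN.
\end{equation*}
Given any $U$, let $O=\sqrt\sigma X+\xi$ with $\xi$ fresh. By \eqref{eq:Increment} and \eqref{eq:Energy},
\begin{align*}
F(\lambda)-F(\lambda-\sigma)&\geq\sigma\E\|X-\E[X|G]\|^2,\\
F(\lambda+\sigma)-F(\lambda)=I(X;O|G)&\leq I(X;U|G)+\sigma\E\|X-\E[X|G,U]\|^2.
\end{align*}
The two errors differ by $\E\|\E[X|G,U]-\E[X|G]\|^2$. Subtracting and dividing by $\sigma$ proves \eqref{eq:Hidden}.
\end{IEEEproof}

\subsection{First pass: all messages known}

Let $M=(M_1,\ldots,M_K)$. We construct labels $\Gamma_a$ and profiles $\gamma^a$ for $a=L,\ldots,0$, starting from a constant $\Gamma_L$ and $\gamma^L=0$. The construction does not involve a cut. Set
\begin{equation*}
\Lambda_a=\min_{\lambda\in[0,1]}\big\{F_a(M,\Gamma_a,\gamma^a+\lambda)+\Pi_{2\epsilon}(\lambda)\big\}.
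\end{equation*}

Consider batch $a$ of cluster $j$, and let $\lambda$ attain $\Lambda_a$. Draw a fresh $\zeta$, and form $W=W_a$ and $G$ for $(M,\Gamma_a,\gamma^a+\lambda)$. Write $Y=Y_a$ and
\begin{equation*}
\alpha_a=\h(W|G,H_a),\qquad\mu=\E[X|G],\qquad v_t=\up{\|\Sigma(X_t-\mu_t)\|^2/N},\qquad w_t=1+v_t.
\end{equation*}
By \eqref{eq:Chain}, \eqref{eq:Small} and Lemma \ref{Lem:Contact}, $X-\mu$ is hidden from $G$. By Lemma \ref{Lem:CLT}, the residual $E_t=(Y_t-H_{a,t}\mu_t)/\sqrt{w_t}$ satisfies
\begin{equation}
\label{eq:Residual}
\D(E|G,v,H_a)\leq C\eta nk.
\end{equation}

Suppose that $j\leq K$. Let $\phi_t$ be the density of $\CN(H_{a,t}\mu_t,w_t{\rm I})$, and put
\begin{equation*}
\imath_t=\log\frac{p(Y_t|Y^{t-1},W,G,v,H_a)}{\phi_t(Y_t)},\qquad\ell_t=\up{\imath_t^+/k}.
\end{equation*}
We have $\alpha_a=I(Y;W|G,H_a)$ and $\sum_t\E\imath_t=I(Y;W|G,v,H_a)+\D(E|G,v,H_a)$. Also $\E\imath_t^-\leq\E e^{-\imath_t}\leq1$. Therefore
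\begin{equation}
\label{eq:Ell}
k\sum_t\E\ell_t\leq\alpha_a+C\eta nk.
\end{equation}
If $j>K$, put $\ell_t=\infty$. In both cases define
\begin{equation}
\label{eq:JB}
J_{a,t}=\frac{1-e^{-\ell_t}}{w_t},\qquad B_{a,t}=\frac{J_{a,t}}{1-J_{a,t}v_t},\qquad c_a=\alpha_a-k\sum_t\E[J_{a,t}v_t].
\end{equation}
For $j>K$ we have $B_{a,t}=1$. For $j\leq K$ we have $B_{a,t}\in[0,1)$ and
\begin{equation*}
\rho(B_{a,t})=\ell_t+\log(1-J_{a,t}v_t)\leq\ell_t-J_{a,t}v_t,
\end{equation*}
so that \eqref{eq:Ell} gives
\begin{equation}
\label{eq:Cost}
c_a\geq k\sum_t\E\rho(B_{a,t})-C\eta nk.
\end{equation}
Finally, set
\begin{equation*}
\Gamma_{a-1}=(\Gamma_a,v,\ell),\qquad\gamma^{a-1}=\gamma^a+\omega,\qquad\omega_{i,t}=\frac kNs_{ji}J_{a,t}.
\end{equation*}
By \eqref{eq:Small} and \eqref{eq:Ell}, $\Gamma_{a-1}$ is a label. Since $J_{a,t}\leq1$, the profiles never exceed $\sum_js_{ji}$.

We claim that, up to a negligible term,
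\begin{equation}
\label{eq:FirstStep}
F_{a-1}(M,\Gamma_{a-1},\gamma^{a-1}+\lambda)\leq F_{a-1}(M,\Gamma_a,\gamma^a+\lambda)+k\sum_t\E[J_{a,t}v_t].
\end{equation}
The left side is the conditional entropy of the remaining destination outputs, plus the conditional information about $X$ in two Gaussian observations with profiles $\gamma^a+\lambda$ and $\omega$. Replace the noise of the first observation by the noise $\zeta_{<a}$ already used in $G$. Since $I(\zeta_{<a};\Xi,\Gamma_{a-1})\leq\Hd(\Gamma_{a-1})$, Lemma \ref{Lem:Noise} c) shows that this loses a negligible amount. The first observation and the destination outputs now contribute at most $F_{a-1}(M,\Gamma_a,\gamma^a+\lambda)+\Hd(\Gamma_{a-1})$. By \eqref{eq:Energy}, the second observation adds at most $\E\|\sqrt\omega(X-\mu)\|^2\leq k\sum_t\E[J_{a,t}v_t]$. This proves \eqref{eq:FirstStep}.

By \eqref{eq:Chain} and \eqref{eq:FirstStep}, $\Lambda_a\geq\Lambda_{a-1}+c_a$ up to a negligible term. As $\Lambda_0=0$,
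\begin{equation}
\label{eq:FirstPass}
\Lambda_L\geq\sum_{a=1}^Lc_a-C\delta nN.
\end{equation}

The first pass determines a candidate schedule. It consists of the following functions of $\Gamma_0$:
\begin{equation}
\label{eq:Schedule}
p_{i,t}=\frac1N\E\big[\|x_{i,t}\|^2\,\big|\,\Gamma_0\big],\qquad b_{j,t}=\sum_{a\text{ in cluster }j}\frac{k_a}NB_{a,t}.
\end{equation}

\subsection{Second pass: the messages in a cut unknown}

Fix a cut $\Omega$, and let $M'=(M_i)_{i\notin\Omega}$. Let $(\theta_{j,t})_{j\in\Omega^c}$ be the minimizer in \eqref{eq:Psi} for $(p_{\cdot,t},b_{\cdot,t})$. For batch $a$ of cluster $j$, put
\begin{equation*}
\beta_{a,t}=\begin{cases}\min\{J_{a,t},\theta_{j,t}B_{a,t}\}&\text{if }j\in\Omega^c,\\0&\text{if }j\in\Omega,\end{cases}\qquad
\omega'_{i,t}=\frac kNs_{ji}\times\begin{cases}J_{a,t}&\text{if }i\notin\Omega,\\\beta_{a,t}&\text{if }i\in\Omega.\end{cases}
\end{equation*}
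Define $\bar\gamma^L=0$ and $\bar\gamma^{a-1}=\bar\gamma^a+\omega'$. Then $\bar\gamma^a\leq\gamma^a$, with equality on the clusters outside $\Omega$, and
\begin{equation}
\label{eq:GammaBar}
\bar\gamma^a_{i,t}\leq\sum_{j\in\Omega^c}s_{ji}b_{j,t}\theta_{j,t}\qquad(i\in\Omega).
\end{equation}
Set
\begin{equation*}
\Lambda'_a=\min_{\lambda\in[0,1]}\big\{F_a(M',\Gamma_0,\bar\gamma^a+\lambda)+\Pi_\epsilon(\lambda)\big\}.
\end{equation*}

For batch $a$, let $\lambda'$ attain $\Lambda'_{a-1}$. Form the output $W'$ and the observer $G'$ of batch $a$ for $(M',\Gamma_0,\bar\gamma^a+\lambda')$, and let $\mu'=\E[X|G']$. By \eqref{eq:Increment}, the increment $\omega'$ changes $F_{a-1}$ by at most $C\delta nN$. So Lemma \ref{Lem:Contact} shows that $X-\mu'$ is hidden from $G'$. Using $\lambda'$ as a trial point for $\Lambda'_a$, we get from \eqref{eq:Chain}
\begin{equation}
\label{eq:SecondStep}
\Lambda'_a-\Lambda'_{a-1}\leq\h(W'|G',H_a)-Q_a,
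\end{equation}
where $Q_a=F_{a-1}(M',\Gamma_0,\bar\gamma^{a-1}+\lambda')-F_{a-1}(M',\Gamma_0,\bar\gamma^a+\lambda')\geq0$.

The next lemma is the heart of the converse.

\begin{lemma}
\label{Lem:Exchange}
If batch $a$ belongs to a cluster $j\in\Omega^c$, then
\begin{equation*}
\Lambda'_a-\Lambda'_{a-1}\leq c_a+k\sum_t\E\kappa(\theta_{j,t})+C\eta^{1/4}nk.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We keep the objects $\lambda,\zeta,G,W,Y,\mu,v,w,E,\imath,\ell$ of the first pass for this batch, and we drop the subscript $a$ from $J$, $B$ and $\beta$.

\emph{Step 1: nesting the observers.} We have $\D(\zeta_{<a}|\Xi,\Gamma_0)\leq\Hd(\Gamma_0)$. Take the coupling $\zeta^\circ$ of Lemma \ref{Lem:Noise} a), and let $U=\zeta^\circ-\zeta_{<a}+N^{-1/4}\xi$ with $\xi$ fresh. By \eqref{eq:Energy}, $U$ carries at most $\sqrt N\Hd(\Gamma_0)$ nats about everything introduced before it.

Adding $U$ to the artificial observations in $G$ produces Gaussian observations with profile $(\gamma^a+\lambda)/(1+N^{-1/2})$, whose noise is independent of $(\Xi,\Gamma_0)$. By Lemma \ref{Lem:Contact}, $\lambda-\lambda'\geq\epsilon/2$, so for large $N$ this profile exceeds $\bar\gamma^a+\lambda'$. Degrading these observations with a fresh $\xi'$, we may therefore realize $G'$ as a function of $(G,\Gamma_0,U,\xi')$. Define
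\begin{gather*}
u_t=\up{\|\Sigma(\mu_t-\mu'_t)\|^2/N},\qquad T=(\Gamma_0,U,\xi',u),\\
\calF=(G,T,H_a),\qquad\calF'=(G',u,H_a).
\end{gather*}
Then $\calF'$ is a function of $\calF$, and
\begin{equation}
\label{eq:Cheap}
I(T;\Xi,\Gamma_a,\zeta)\text{ is negligible.}
\end{equation}
In particular, $I(g,Z_a;X,G,T)$ is negligible and $X-\mu$ is hidden from $(G,T)$.

The vector $\mu-\mu'$ is hidden from $G'$, and hence from $(G',u)$. To see this, let $U'$ be conditionally independent of everything else given $(\mu-\mu',G')$, and write
\begin{equation*}
\E[\mu-\mu'|G',U']=\E[X-\mu'|G',U']-\E\big[\E[X-\mu|G,T]\,\big|\,G',U'\big].
\end{equation*}
Apply \eqref{eq:Hidden} to both terms, using $I(X;U'|G')\leq I(\mu-\mu';U'|G')$.

\emph{Step 2: a Gaussian model.} With $\xi''$ fresh, put
\begin{equation*}
m_t=H_{a,t}(\mu_t-\mu'_t)+\sqrt\eta\,\xi''_t,\qquad\tilde Y_t=Y_t-H_{a,t}\mu'_t,\qquad\bar u_t=u_t+\eta,\qquad w'_t=w_t+\bar u_t.
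\end{equation*}
Two applications of Lemma \ref{Lem:CLT} give
\begin{equation}
\label{eq:TwoCLT}
\D(m/\sqrt{\bar u}\,|\calF')\leq C\eta nk,\qquad\D(E|\calF)\leq C\eta nk.
\end{equation}
Since $(\tilde Y-m)/\sqrt w=E-\sqrt{\eta/w}\,\xi''$,
\begin{equation*}
\D\big((\tilde Y-m)/\sqrt w\,\big|\,m,\calF'\big)\leq\D\big((\tilde Y-m)/\sqrt w\,\big|\,\xi'',\calF\big)\leq\D(E|\calF)+\eta nk.
\end{equation*}
So the pair $(m/\sqrt{\bar u},(\tilde Y-m)/\sqrt w)$ has $\D(\cdot|\calF')\leq C\eta nk$. Define $\nu_t$ and $\zeta'_t$ by
\begin{equation*}
\nu_t=\frac{\bar u_t}{w_tw'_t},\qquad\sqrt{\frac{w'_t}{\bar u_tw_t}}\,m_t=\sqrt{\nu_t}\,\tilde Y_t+\zeta'_t.
\end{equation*}
The pair $(\tilde Y/\sqrt{w'},\zeta')$ is obtained from the previous one by a unitary map that depends only on $\calF'$. Hence
\begin{equation}
\label{eq:Backward}
\D(\tilde Y/\sqrt{w'}\,|\calF')+\D(\zeta'|Y,\calF')\leq C\eta nk.
\end{equation}
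By \eqref{eq:TwoCLT}, \eqref{eq:Backward} and Lemma \ref{Lem:Noise} b),
\begin{equation}
\label{eq:IFY}
I(\calF;Y|\calF')=\h(Y|\calF')-\h(Y|\calF)\leq k\sum_t\E\log\frac{w'_t}{w_t}+C\sqrt\eta\,nk.
\end{equation}

\emph{Step 3: comparison with a Gaussian quantizer.} We prove that
\begin{equation}
\label{eq:Local}
\h(W'|G',H_a)\leq\alpha_a+k\sum_t\E\log(1+J_tu_t)+C\eta^{1/4}nk.
\end{equation}
If $j>K$, then $W'=W=Y$ and $w'_t/w_t=1+J_t\bar u_t$, so \eqref{eq:Local} follows from \eqref{eq:IFY}.

Let $j\leq K$. Since $j\notin\Omega$, the signal $S=W-\zeta_a$ is a function of $(Y,\calF')$. By \eqref{eq:Cheap}, $I(\zeta_a;\Xi,\calF)$ is negligible. The entropy $\h(W'|G',H_a)$ is the conditional information about $X_a$ in a Gaussian observation whose profile is at most that of $W$. By Lemma \ref{Lem:Noise} c), it is bounded, up to a negligible term, by $I(S;W|\calF')$, and hence by
\begin{equation}
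\label{eq:Identity}
I(Y;W|\calF')=I(Y;W|\calF)+I(\calF;Y|\calF')-I(\calF;Y|W,\calF').
\end{equation}
By \eqref{eq:Cheap}, the first term on the right is $\alpha_a$ up to a negligible term. The second is bounded in \eqref{eq:IFY}. We need a lower bound for the third.

Let $V_t=(Y^{t-1},W,\calF')$. For each value of the label $(\Gamma_0,u)$, compute under the corresponding conditional law
\begin{equation*}
I_t=I(\calF;Y_t|V_t),\qquad h_t=\h(Y_t|Y^{t-1},W,\calF),\qquad\Delta_t=\D(\zeta'_t|Y_t,V_t).
\end{equation*}
Then $\sum_t\E I_t=I(\calF;Y|W,\calF')$. Moreover,
\begin{equation*}
\sum_t\E\Delta_t\leq\D(\zeta'|Y,W,\calF')\leq\D(\zeta'|Y,\calF')+I(\zeta_a;\Xi,\calF)\leq C\eta nk.
\end{equation*}
The vector $m_t$ is a function of $\calF$ and independent noise, so $I_t\geq I(m_t;Y_t|V_t)$. Also $\h(Y_t|V_t)=h_t+I_t$. Lemma \ref{Lem:Noise} c) and the conditional entropy power inequality now give
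\begin{equation}
\label{eq:EPI}
I_t\geq k\log\big(1+\nu_te^{(h_t+I_t)/k}\big)-2\sqrt{k\Delta_t}.
\end{equation}

To bound $h_t$, let $\imath'_t$ be the logarithm of the ratio of $p(Y_t|Y^{t-1},W,\calF)$ to $p(Y_t|Y^{t-1},W,G,v,H_a)$. Then
\begin{equation*}
-\log p(Y_t|Y^{t-1},W,\calF)=k\log(\pi w_t)+\|E_t\|^2-\imath_t-\imath'_t.
\end{equation*}
Since $\imath_t\leq k\ell_t$,
\begin{equation}
\label{eq:ht}
h_t\geq k(\log w_t-\ell_t)-\Delta'_t,\qquad\Delta'_t=\E\Big[\imath'_t+\big|\|E_t\|^2-k\big|\ \Big|\ \Gamma_0,u\Big]\geq0.
\end{equation}
The sum $\sum_t\E\imath'_t=I(Y;T|W,G,v,H_a)$ is negligible by \eqref{eq:Cheap}. With \eqref{eq:Residual} and Lemma \ref{Lem:Noise} b), we conclude that $\varepsilon_t=(2\sqrt{k\Delta_t}+\Delta'_t)/k$ satisfies $\sum_t\E\varepsilon_t\leq C\sqrt\eta\,n$.

Combining \eqref{eq:EPI} and \eqref{eq:ht} gives $I_t/k+\varepsilon_t\geq\log(1+\nu_tw_te^{-\ell_t}e^{I_t/k})$, that is,
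\begin{equation*}
e^{-I_t/k}\leq e^{\varepsilon_t}-\nu_tw_te^{-\ell_t}.
\end{equation*}
By \eqref{eq:JB}, $(w'_t/w_t)(1-\nu_tw_te^{-\ell_t})=1+J_t\bar u_t$. Using also $e^\varepsilon-1\leq\varepsilon e^\varepsilon$ and $w'_t/w_t\leq2+u_t$, we obtain
\begin{align*}
\log\frac{w'_t}{w_t}-\frac{I_t}k&\leq\log\Big(1+J_t\bar u_t+\frac{w'_t}{w_t}(e^{\varepsilon_t}-1)\Big)\\
&\leq\log(1+J_tu_t)+\eta+\varepsilon_t+\sqrt{(2+u_t)\varepsilon_t}.
\end{align*}
Take expectations, sum over $t$, and apply the Cauchy--Schwarz inequality with $\sum_t\E u_t\leq Cn$. Together with \eqref{eq:IFY} and \eqref{eq:Identity}, this proves \eqref{eq:Local}.

\emph{Step 4: the exchange.} Let $O=\sqrt{\omega'}X+\xi$ with a fresh $\xi$. Since $\omega'\leq C\delta$, we have $I(X;O|G')\leq C\delta nN$. By \eqref{eq:Increment} and \eqref{eq:Hidden},
\begin{equation*}
Q_a\geq\E\|\sqrt{\omega'}(X-\mu')\|^2-\E\big\|\sqrt{\omega'}\,\E[X-\mu'|G',O]\big\|^2\geq\E\|\sqrt{\omega'}(X-\mu')\|^2-C\epsilon nk.
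\end{equation*}
Write $X-\mu'=(X-\mu)+(\mu-\mu')$. Both $\omega'$ and $\mu-\mu'$ are functions of $(G,T)$, and $\E\|\E[X-\mu|G,T]\|^2\leq C\epsilon nN$. So the cross term is at most $C\sqrt\epsilon\,nk$ in absolute value. As $\omega'_{i,t}\geq ks_{ji}\beta_t/N$,
\begin{equation*}
Q_a\geq k\sum_t\E[\beta_t(u_t+v_t)]-C\sqrt\epsilon\,nk.
\end{equation*}
In view of \eqref{eq:JB}, \eqref{eq:SecondStep} and \eqref{eq:Local}, it only remains to verify the scalar inequality
\begin{equation}
\label{eq:Scalar}
\log(1+Ju)-\beta u+(J-\beta)v\leq\kappa(\theta),\qquad\beta=\min\{J,\theta B\}.
\end{equation}
If $\beta=J$, the left side is nonpositive. Otherwise $\beta=\theta B$, $J>0$ and $1/J=1/B+v$. Since $\log(1+Ju)-\beta u\leq\kappa(\beta/J)$, the left side is at most
\begin{equation*}
\kappa(\beta/J)+(J-\beta)v=\kappa(\theta)+\log(1-Jv)+Jv\leq\kappa(\theta).
\end{equation*}
This proves \eqref{eq:Scalar} and the lemma.
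\end{IEEEproof}

\subsection{Proofs of the theorems}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Converse}]
Since $\calR$ is closed, we may suppose that $NR$ is achievable. Choose a code so long and reliable that the error term in Fano's inequality is at most $n$. With the zero profile, the artificial observations are pure noise and contribute nothing to $F_L$. So for every cut $\Omega$,
\begin{equation*}
nNR(\Omega)\leq F_L(M',\Gamma_L,0)-F_L(M,\Gamma_L,0)+n\leq\Lambda'_L-\Lambda_L+C\epsilon nN.
\end{equation*}
The second inequality holds because $F_L$ is nondecreasing and $CnN$-Lipschitz in $\lambda$, and because $\Hd(\Gamma_0)$ is negligible.

For the batches of clusters in $\Omega^c$ we use Lemma \ref{Lem:Exchange}. For the batches of a cluster $i\in\Omega$, \eqref{eq:SecondStep} gives $\Lambda'_a-\Lambda'_{a-1}\leq\h(W'|\Gamma_0)$. By the maximum entropy bound, concavity, \eqref{eq:GammaBar} and $\lambda'\leq2\epsilon$, the sum of these terms over the cluster is at most
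\begin{equation*}
N\sum_t\E\log\Big(1+p_{i,t}\sum_{j\in\Omega^c}s_{ji}b_{j,t}\theta_{j,t}\Big)+C\epsilon nN.
\end{equation*}
Since $\Lambda'_0=0$, the choice of $\theta$ gives
\begin{equation*}
\Lambda'_L\leq\sum_{a\text{ in }\Omega^c}c_a+N\sum_t\E\Psi_\Omega(p_{\cdot,t},b_{\cdot,t})+C\eta^{1/4}nN.
\end{equation*}
Subtract \eqref{eq:FirstPass}. The terms $c_a$ of $\Omega^c$ cancel, and those of $\Omega$ are bounded below by \eqref{eq:Cost}. By \eqref{eq:Schedule} and the convexity of $\rho$,
\begin{equation*}
R(\Omega)\leq\frac1n\sum_t\E\Big[\Psi_\Omega(p_{\cdot,t},b_{\cdot,t})-\sum_{i\in\Omega}\rho(b_{i,t})\Big]+C\delta^{1/40}.
\end{equation*}

Let $t$ be uniform on $\{1,\ldots,n\}$. The random pair $(p_{\cdot,t},b_{\cdot,t})$ is the same for all cuts and satisfies $\E p_{i,t}\leq P_i$. The mean of an integrable random vector lies in the convex hull of its values. Hence there is a schedule with the same mean powers and the same cut function.

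Let $R'_i=(R_i-C\delta^{1/40})^+$. If $R'(\Omega)>0$, then $R'(\Omega)\leq R(\Omega)-C\delta^{1/40}\leq f(\Omega)$. Proposition \ref{Prop:Region} b) gives $R'\in\calR$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Capacity}]
By Theorem \ref{Thm:Converse}, $\calC_N/N$ eventually lies in any given neighborhood of $\calR$. Since $\calR$ is compact, it remains to show the following: if $R$ satisfies \eqref{eq:Region} and $0<\tau<1/2$, then $(1-2\tau)NR\in\calC_N$ for all large $N$.

Switch off the clusters with $R_i=0$ and $b_i=0$ almost surely. This does not change $f$ on cuts made of the remaining clusters, which we call active. Replace $b_i$ by $(1-\tau)b_i$ for $i\leq K$, and $R$ by $(1-2\tau)R$. By Proposition \ref{Prop:Region} a), $\Psi_\Omega$ is concave and nonnegative in $b$, while $\rho$ is strictly convex with $\rho(0)=0$. So now $R(\Omega)<f(\Omega)$ for every nonempty set $\Omega$ of active clusters.

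Treat every active antenna as a node, and divide each message into $N$ parts of rate $R_i$. Use $Q=(p,b)$ for time sharing. An antenna of cluster $i$ sends $\sqrt{p_i}\,x$ and quantizes its output to $\hat y=\sqrt{b_i}\,y+\sqrt{1-b_i}\,\hat z$, where all the variables $x$ and $\hat z$ are independent $\CN(0,1)$. The output of the destination includes the network matrix $H$. By Theorem \ref{Thm:NNC}, it suffices that
\begin{equation*}
g_N(S)=I(x_S;\hat y_{S^c},y_{\rm dest}|x_{S^c},H,Q)-\sum_i|S_i|\big(R_i+\E\rho(b_i)\big)
\end{equation*}
be positive for every nonempty set $S$ of active antennas, where $S_i$ is the part of $S$ in cluster $i$. If $S$ is the union of the clusters in $\Omega$, then $g_N(S)/N\to f(\Omega)-R(\Omega)>0$ by Proposition \ref{Prop:Region} a).

The function $g_N$ differs from $\h(x_{S^c},\hat y_{S^c},y_{\rm dest}|H,Q)$ by a modular function of $S$, so it is submodular, as in \cite{PaEt14}. Its minimizers are therefore closed under unions. It is also invariant under permutations within each cluster, so its largest minimizer is a union of clusters. For large $N$ this minimizer must be empty, because $g_N(\emptyset)=0$. Thus $g_N(S)>0$ for all nonempty $S$.

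Formula \eqref{eq:SingleSource} follows from the two bounds and Proposition \ref{Prop:Region} b).
\end{IEEEproof}

\section{Random matrices, coding, and Gaussian inequalities}
\label{Appendix:Tools}

For ease of reference, we state here the known results used above. The first is the formula for the mutual information under a variance profile \cite{TuLoVe05,HaLoNa07}, specialized to a profile that is constant on blocks.

\begin{theorem}
\label{Thm:Profile}
Let $(\sigma_{ji})$ be a fixed nonnegative matrix, and let $T_N$ have independent $N\times N$ blocks with i.i.d. $\CN(0,\sigma_{ji}/N)$ entries. Then
\begin{equation*}
\lim_{N\to\infty}\frac1N\E\log\det({\rm I}+T_NT_N^*)=-\sum_j\log\theta_j-\sum_i\log\tilde\theta_i-\sum_{i,j}\sigma_{ji}\theta_j\tilde\theta_i,
\end{equation*}
where $(\theta,\tilde\theta)$ is the unique positive solution of
\begin{equation*}
\theta_j=\Big(1+\sum_i\sigma_{ji}\tilde\theta_i\Big)^{-1},\qquad\tilde\theta_i=\Big(1+\sum_j\sigma_{ji}\theta_j\Big)^{-1}.
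\end{equation*}
\end{theorem}

The second is the noisy network coding theorem \cite[Theorem 1]{LiKiElCh11}. We use it for Gaussian networks with power constraints and fast fading, as is done in \cite{KoOzEl15}.

\begin{theorem}
\label{Thm:NNC}
Consider a memoryless network with a single destination, whose output is $y_0$. Suppose that a law $p(q)\prod_lp(x_l|q)p(\hat y_l|y_l,x_l,q)$ meets the power constraints and that
\begin{equation*}
\sum_{l\in S}R_l<I(x_S;\hat y_{S^c},y_0|x_{S^c},Q)-I(y_S;\hat y_S|x,\hat y_{S^c},y_0,Q)
\end{equation*}
for every nonempty set $S$ of transmitting nodes. Then the rates $(R_l)$ are achievable.
\end{theorem}

Finally, let $\xi\in\C^q$ be standard and independent of the other variables below, and let $\zeta$ and $S$ be square integrable vectors in $\C^q$.
\begin{itemize}
\item[a)] \emph{Talagrand's inequality} \cite{Ta96}. There is a coupling of $\zeta$ with a standard vector $\zeta^\circ$ such that $\E\|\zeta-\zeta^\circ\|^2\leq\D(\zeta)$.
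\item[b)] \emph{The logarithmic Sobolev inequality} \cite{Gr75}. If $\zeta$ has a smooth positive density $r$ with respect to the standard law, then $\D(\zeta)\leq\E\|\nabla_{\bar z}\log r(\zeta)\|^2$.
\item[c)] \emph{The I-MMSE formula} \cite{GuShVe05}. For $\sigma>0$,
\begin{equation*}
\frac{\rm d}{{\rm d}\sigma}I(S;\sqrt\sigma S+\xi|V)=\E\big\|S-\E[S|V,\sqrt\sigma S+\xi]\big\|^2.
\end{equation*}
\item[d)] \emph{The entropy power inequality} \cite{St59}, in the conditional form that follows from Jensen's inequality. For $\nu\geq0$,
\begin{equation*}
I(S;\sqrt\nu S+\xi|V)\geq q\log\big(1+\nu e^{\h(S|V)/q}\big).
\end{equation*}
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Te99}
E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{European Trans. Telecommun.}, vol.~10, 1999.

\bibitem{TuLoVe05}
A.~M. Tulino, A.~Lozano, and S.~Verd\'u, ``Impact of antenna correlation on the capacity of multiantenna channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

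\bibitem{HaLoNa07}
W.~Hachem, P.~Loubaton, and J.~Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol.~17, 2007.

\bibitem{DiPe17}
M.~Diaz and V.~P\'erez-Abreu, ``On the capacity of block multiantenna channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017. arXiv:1511.03686.

\bibitem{Mu02}
R.~R. M\"uller, ``On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, 2002.

\bibitem{FaZaDeGe11}
N.~Fawaz, K.~Zarifi, M.~Debbah, and D.~Gesbert, ``Asymptotic capacity and optimal precoding in MIMO multi-hop relay networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{CoEl79}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~25, 1979.

\bibitem{Un27}
``The uncomputability of Gaussian network capacity,'' preprint, arXiv:2612.51166.

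\bibitem{AvDiTs11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{LiKiElCh11}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011. arXiv:1002.3188.

\bibitem{KoOzEl15}
R.~Kolte, A.~\"Ozg\"ur, and A.~El~Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, 2015. arXiv:1407.3841.

\bibitem{NiNaWh13}
U.~Niesen, B.~Nazer, and P.~Whiting, ``Computation alignment: Capacity approximation without noise accumulation,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{NaGa11}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{GaVe05}
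M.~Gastpar and M.~Vetterli, ``On the capacity of large Gaussian relay networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{WuBaOz19}
X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{ElGoNa22}
A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inform. Theory}, vol.~68, 2022.

\bibitem{SaShStKr08}
A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, 2008.

\bibitem{SaShSt09}
A.~Sanderovich, S.~Shamai, and Y.~Steinberg, ``Distributed MIMO receiver: Achievable rates and upper bounds,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{EsZaCaSh19}
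I.~Estella~Aguerri, A.~Zaidi, G.~Caire, and S.~Shamai, ``On the capacity of cloud radio access networks with oblivious relaying,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, 2019. arXiv:1710.09275.

\bibitem{BaMa19}
J.~Barbier and N.~Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol.~174, 2019.

\bibitem{RePf19}
G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{Re17}
G.~Reeves, ``Conditional central limit theorems for Gaussian projections,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2017.

\bibitem{Mo21}
J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol.~2, 2021.

\bibitem{Oh98}
Y.~Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, 1998.

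\bibitem{PoWu16}
Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, 2016.

\bibitem{WuXi13}
X.~Wu and L.-L. Xie, ``On the optimal compressions in the compress-and-forward relay schemes,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{PaEt14}
F.~Parvaresh and R.~Etkin, ``Efficient capacity computation and power optimization for relay networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014.

\bibitem{Ta96}
M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{Gr75}
L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.

\bibitem{GuShVe05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

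\bibitem{St59}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, 1959.

\end{thebibliography}

\end{document}
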